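# The Limits of Variance Weighting in Three-way Gravity Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be gained over three-way Poisson pseudo-maximum likelihood (PPML), with $T$ fixed, by assuming more about trade flows than their conditional mean. We first give a local minimax bound for all estimators when the joint moments of a pair's errors are known up to a finite order $m$ and dependence within pairs is otherwise unrestricted. With log-normal pair effects of log-variance $\sigma_\eta^2$, the bound grows like $e^{\sigma_\eta^2}$, uniformly in $m$. With gamma errors and expected flows that differ only through the pair effects, PPML is within a factor $1+e^{-\sigma_\eta^2}$ of it. We then classify the concave PML estimators, for independent, nonnegative, nondegenerate outcomes that have finite moments and a distribution depending only on their mean. For $T\ge3$, Gamma PML is consistent in all regular designs if and only if the multiplicative errors are identically distributed. For $T\ge4$, the power weights between Gamma and Poisson require a rescaled Lévy process. Every non-power weight is inconsistent in some design for all large $T$, whatever the outcome distribution. In particular, a correctly specified variance does not ensure consistency.

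## 1 Introduction

Poisson pseudo-maximum likelihood (PPML) gives more weight to large trade flows than to small ones. If the standard deviation of a flow is proportional to its mean, this wastes information, and the waste increases with the dispersion of the flows. Researchers therefore also use Gamma PML (Head and Mayer, 2014) or choose a power weight to match the conditional variance (Kwon, Yoon, and Yotov, 2022).

Weidner and Zylkin (2021, henceforth WZ) study these choices in the three-way model, which has exporter-time, importer-time, and pair fixed effects. Their Proposition 2 states that, for fixed $T$, PPML is the only PML estimator that is consistent without restrictions on the variance. Their discussion adds that a power-weight estimator such as Gamma PML becomes consistent, and should be more efficient, once its variance assumption is correct. This suggests that a researcher who knows the variance can do much better than PPML.

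We show that the reweighting of pairs behind this gain cannot be justified by knowing the variance. Our findings, for a fixed number of periods and a growing number of countries, are as follows.

1. **A bound for all estimators.** Suppose the joint moments of a pair's errors are known up to order $m$, and nothing else is known about their dependence over time. With log-normal pair effects, the local minimax variance grows exponentially in the variance of the log effects, uniformly in $m$. The variance of log-OLS on the same data does not grow at all.
2. **PPML nearly attains the bound.** Let expected flows differ only through the pair effects. With gamma errors, knowing any finite number of moments improves on PPML by at most a factor $1+e^{-\sigma_\eta^2}$. This is about 5% when $\sigma_\eta^2=3$.
3. **What power weights require.** Let outcomes be independent, with a distribution that depends only on the mean. For each $T\ge3$, Gamma PML is consistent in all regular designs exactly when the multiplicative errors are identically distributed. Matching all their moments is not enough. For each $T\ge4$, the weights between Gamma and Poisson require outcomes to follow a rescaled Lévy process.
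4. **Other weights fail under every distribution.** In the same setting, a concave estimator with a non-power weight has an inconsistency of at least $c/T^2$ in a simple trade agreement design, for all large $T$. This holds for every nondegenerate family of nonnegative outcome distributions with finite moments.

The results extend WZ's Proposition 2 in two directions. The first two move from PML estimators to all estimators. The last two replace failure under *some* distribution with a description of *all* the distributions under which an estimator works. WZ's proposition is unaffected, but their remark that a correct variance suffices needs to be amended.

The closest precedent for our bound is Chamberlain (1992), whose efficiency bound for multiplicative panel models covers the case $m=1$; see also Hahn (1997) and Wooldridge (1999). We use the standard tangent-space method (Bickel et al., 1993), the idea of listing all moments that are free of the fixed effects (Bonhomme, 2012), and the link between moment restrictions and polynomials (Hoeffding, 1977). The failure of moments to determine the log-normal distribution is classical (Heyde, 1963), as are the associated Stieltjes–Wigert polynomials (Szegő, 1975). To our knowledge, their consequence for efficiency with fixed effects is new.

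Particular models with an unbiased profile score are well known (Greene, 2004; Dhaene and Jochmans, 2024; Arellano, Higgins, and Weidner, 2026). The scaling in our Lévy condition is that of the Tweedie families (Bar-Lev and Enis, 1986; Jørgensen, 1987), but we do not assume that outcomes follow any likelihood model. Other work on gravity models differences out the effects (Jochmans, 2017; Yang and Zhang, 2023), assumes Poisson counts (Resende et al., 2025), or lets $T$ grow with the number of countries (Czarnowske and Stammann, 2025).

Section 2 sets up the model and estimators, Section 3 gives the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Gravity Models and Variance Weighting

### 2.1 The Model

There are $N$ countries, $n=N(N-1)$ ordered pairs, and $T\ge2$ periods. Trade flows satisfy
$$
y_{ijt}=\lambda_{ijt}\omega_{ijt},\qquad \lambda_{ijt}=\exp(x_{ijt}'\beta+\alpha_{it}+\gamma_{jt}+\eta_{ij}),
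$$
where $\omega_{ijt}\ge0$ has mean one given the regressors and effects. Pairs are independent and regressors are treated as nonrandom. All probability limits take $N\to\infty$ with $T$ fixed.

Let $\tilde x_{ijt}$ be the unweighted least-squares residual of $x_{ijt}$ on the three sets of effects. A design is *regular* if the regressors and true effects are uniformly bounded and the eigenvalues of $n^{-1}\sum_{ijt}\tilde x_{ijt}\tilde x_{ijt}'$ are bounded away from zero.

### 2.2 PML Estimators

A positive weight function $g$ defines the pseudo-likelihood
$$
L(y,z)=\int_0^z g(e^s)(y-e^s)\,ds .
$$
The weight $g(\lambda)=\lambda^q$ gives PPML for $q=0$ and Gamma PML for $q=-1$. The working assumption behind $g$ is that the variance is proportional to $\lambda/g(\lambda)$. Write
$$
w(\lambda)=\lambda g(\lambda),\qquad h(\lambda)=-\lambda g'(\lambda)/g(\lambda).
$$
The function $L$ is concave in $z$ for all $y\ge0$ exactly when $0\le h\le1$. This class includes the negative binomial weights $1/(1+\kappa\lambda)$. It excludes Gaussian PML.

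For one pair with outcomes $y=(y_1,\dots,y_T)$ and index vector $\pi$, profiling out the pair effect gives
$$
\ell(y,\pi)=\max_a\sum_tL(y_t,\pi_t+a).
$$
Its gradient is the *profile score*
$$
u_t=g(\hat\lambda_t)(y_t-\hat\lambda_t),\qquad \hat\lambda_t=e^{\pi_t+\hat a},
$$
where $\hat a$ is the maximizer. Pairs that never trade are dropped, so that $\ell=0$ and $u=0$ for them.

The PML estimator maximizes the sum of $\ell$ over pairs, with $\pi_{ijt}=x_{ijt}'\beta+\alpha_{it}+\gamma_{jt}$. In Sections 3.2 and 3.3, the coordinates of $(\beta,\alpha,\gamma)$ are confined to a fixed interval that contains the true values in its interior. The pair effects are unrestricted.

## 3 Results for the Three-way Model

### 3.1 A Lower Bound for All Estimators

We evaluate estimators near a benchmark at which Gamma PML's variance assumption is exactly right.

**Assumption A (benchmark).**

(i) The regressor is scalar, and $x_{ijt}=\tilde x_{ijt}+\alpha^x_{it}+\gamma^x_{jt}+\eta^x_{ij}$ with all four terms uniformly bounded. With $\tilde x_{ij}=(\tilde x_{ij1},\dots,\tilde x_{ijT})'$, the matrix $n^{-1}\sum_{ij}\tilde x_{ij}\tilde x_{ij}'$ has a limit with trace $\sigma_x^2>0$.

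(ii) The pair effects are $\eta_{ij}=\bar\eta_{ij}+\log\xi_{ij}$. The $\xi_{ij}$ are i.i.d. from a distribution $G$ on $(0,\infty)$ with all moments finite. The terms $\bar\eta_{ij},\alpha_{it},\gamma_{jt}$ are nonrandom and uniformly bounded.

(iii) The $\omega_{ijt}$ are i.i.d. and independent of the $\xi_{ij}$, with mean one, variance $v$, and all moments finite. The variable $\log\omega_{ijt}$ has a positive, continuously differentiable density with finite Fisher information $I$ for location.

Thus $y_{ijt}=\mu_{ijt}\xi_{ij}\omega_{ijt}$, where $\mu_{ijt}$ is nonrandom and $\xi_{ij}$ is the unpredictable part of the pair's size. We always have $I\ge1/v$, with equality for gamma errors.

Fix $m\ge1$. Let $\mathcal P_N(m,c)$ be the set of data generating processes with independent pairs and $\xi_{ij}\sim G$ that satisfy three conditions:

- Each of $\beta,\alpha_{it},\gamma_{jt},\bar\eta_{ij}$ is within $c/\sqrt n$ of its benchmark value.
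- Given $\xi_{ij}$, the vector $\omega_{ij}$ has a density relative to the benchmark that is within $c/\sqrt n$ of one. This density may differ across pairs.
- Given $\xi_{ij}$, all joint moments of $\omega_{ij}$ of total degree at most $m$ equal their benchmark values.

For $m\ge2$, the errors in this set are therefore homoskedastic and serially uncorrelated, with known variance. The local risk of a sequence of estimators is
$$
R_m(\hat\beta)=\lim_{M\to\infty}\lim_{c\to\infty}\liminf_{N\to\infty}\ \sup_{P\in\mathcal P_N(m,c)}\mathbb E_P\min\{n(\hat\beta-\beta)^2,M\}.
$$
The estimator is allowed to depend on $G$ and on the benchmark.

For $r=1,2$, let $\varphi_r$ be the $L^2(G)$ projection of the constant $1$ onto the span of $\xi^r,\dots,\xi^m$, and put $\rho_r=\mathbb E\varphi_r(\xi)^2$. When $m=1$, set $\varphi_2=0$.

**Proposition 1.** *Under Assumption A, for every finite $m\ge1$ and every sequence of estimators,*
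$$
R_m(\hat\beta)\ \ge\ \frac1{\sigma_x^2I_m},\qquad I_m:=\frac{\rho_1}{v}+\rho_2\Big(I-\frac1v\Big).
$$

The reason is that moment assumptions justify only polynomial estimating equations. A term of degree $d$ gives a pair the weight $\xi^d$, whereas efficiency calls for equal weights. The number $\rho_1$ measures how well powers of $\xi$ can imitate a constant. For log-normal effects they do so poorly, however many powers are available.

**Proposition 2.** *Suppose Assumption A holds and $\log\xi$ is normal with variance $\sigma_\eta^2>0$. Put $\tau=e^{-\sigma_\eta^2}$.*

*(i) For every $m$,*
$$
\rho_2\le\rho_1=1-\prod_{k=1}^m(1-\tau^k)\le\tau+\tau^2 .
$$
*If $\tau\le1/9$, then also $\rho_2\le4\tau^4$.*

*(ii) If the benchmark $\mu_{ijt}$ is the same for all observations, PPML has local risk $v/(\tau\sigma_x^2)$. The ratio of this risk to the smallest achievable risk is then at most*

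- *$1+\tau$ for gamma errors;*
- *$1+\tau+4\tau^3(vI-1)$ for any errors satisfying Assumption A, provided $\tau\le1/9$.*

To see the magnitudes, take log-normal errors with $v=1$, constant $\mu_{ijt}$, and $\sigma_\eta^2=3$. At the benchmark, log-OLS is unbiased and its scaled variance is $\operatorname{Var}(\log\omega)/\sigma_x^2$. In units of $1/\sigma_x^2$, the formulas give the following values.

| | Scaled variance or risk |
|---|---|
| Log-OLS, at the benchmark only | 0.69 |
| Any estimator, with any finite number of known moments | at least 19.1 |
| PPML | 20.1 |

Treating the errors as identically distributed reduces the variance by a factor of 29. Knowing their first thousand moments reduces it by at most a factor of 1.051.

**Remark 1.** Three restrictions should be kept in mind.

- The bound is asymptotic in $N$ with $m$ fixed, and its uniformity in $m$ uses the log-normal tail. If $G$ has bounded support, then $\rho_1\to1$ as $m\to\infty$.
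- The near-optimality of PPML is shown only for constant $\mu_{ijt}$. The lower bound holds without that condition.
- As in WZ, independence over time is not assumed known. If it is known and $T\ge3$, put $z_t=y_{ijt}/\mu_{ijt}$. Then $(z_1-z_2)/z_3$, when integrable, is a valid moment that does not involve $\xi_{ij}$, so our argument does not apply.

### 3.2 Power Weights

We next determine what PML estimators need in place of moment assumptions. We now grant them serial independence.

**Assumption B.**

(i) The weight $g$ is positive and smooth on $(0,\infty)$, with $0\le h\le1$.

(ii) Given the regressors and effects, the $y_{ijt}$ are independent across $i,j,t$, with distributions $F_{\lambda_{ijt}}$. For each $\lambda>0$, $F_\lambda$ is a distribution on $[0,\infty)$ with mean $\lambda$ and positive variance. Each moment of $F_\lambda$ is bounded on compact sets of $\lambda$.

We call the estimator *consistent at $T$* if $\hat\beta\to_p\beta^0$ in every regular design with $T$ periods.

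Simple designs suffice to detect inconsistency. In a *two-bloc design*, the countries form two blocs of equal size, and $d_{ij}=1$ if $i$ and $j$ are in the same bloc. The periods are divided into groups $\mathcal T_0,\dots,\mathcal T_K$. The regressors are $d_{ij}1\{t\in\mathcal T_k\}$ for $k=1,\dots,K$. The true time effects are zero and the true pair effect is constant. For $K=1$, this describes the formation of two free trade areas.

**Proposition 3.** *Suppose Assumption B holds and $g(\lambda)=\lambda^q$.*

*(i) Let $q=-1$ and fix $T\ge3$. The estimator is consistent at $T$ if and only if the distribution of $y/\lambda$ under $F_\lambda$ does not depend on $\lambda$.*

*(ii) Let $-1<q<0$ and fix $T\ge4$. The estimator is consistent at $T$ if and only if there is a nondecreasing Lévy process $\mathsf Z$ with $\mathbb E\,\mathsf Z(1)=1$ such that, for all $\lambda$,*
$$
y\ \overset d=\ \lambda^{-q}\,\mathsf Z(\lambda^{1+q})\quad\text{under }F_\lambda .
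$$

*In both cases, the condition implies consistency at every $T\ge2$.*

The condition has an economic reading when $\mathsf Z$ is compound Poisson and its jumps are shipments. The expected number of shipments must be proportional to $\lambda^{1+q}$, and their sizes must be proportional to $\lambda^{-q}$. The shape of the size distribution must not change with $\lambda$. Choosing $q$ thus fixes the division of trade between the extensive and intensive margins.

**Remark 2.** Let $\log\omega\sim\mathcal N(-\sigma^2/2,\sigma^2)$ when $\lambda\le1$. When $\lambda>1$, multiply the density of $\omega$ by
$$
1+\sin\{2\pi(\log\omega+\sigma^2/2)/\sigma^2\}.
$$
This changes none of the integer moments (Heyde, 1963). All moments of $\omega$ are then independent of $\lambda$, yet Gamma PML is not consistent at any $T\ge3$. The log-homoskedastic simulations in WZ use one error distribution for all pairs, which is why they do not reveal the problem.

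#### The Case $T=2$

With two periods, the Gamma profile score at the truth is $u_1=(\omega_1-\omega_2)/(\omega_1+\omega_2)$. It has mean zero whenever the log errors are symmetric about a common point, even if their distributions differ. The restriction $T\ge3$ in part (i) is therefore sharp.

A correct variance is still insufficient. Take a two-bloc design with $\beta^0\ne0$ and the following errors:

- For treated observations, $\omega$ equals $1/2$ or $3$ with probabilities $4/5$ and $1/5$.
- For all other observations, $\omega$ equals $0$ or $2$ with equal probability.

Both distributions have mean one and variance one. Let period 1 be the treated period. At $\beta=\beta^0+\delta$, a treated pair has expected score
$$
2\,\mathbb E\frac{\omega_1e^{-\delta}}{\omega_1e^{-\delta}+\omega_2}-1 .
$$
This is positive for every $\delta$, because the ratio is always positive and equals one with probability $1/2$. By Lemma 1 in the Appendix, Gamma PML converges to the boundary of the parameter space, however large that space is.

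### 3.3 Other Weights

Each concave power weight works for some family of distributions. No other concave weight has this property at all panel lengths.

**Proposition 4.** *Suppose Assumption B holds and $g$ is not a multiple of a power of $\lambda$. Then there are two means $\lambda_A,\lambda_B$, a fraction $\theta\in(0,1)$, and a constant $c>0$ with the following property. Consider the two-bloc design with one regressor, $\lfloor\theta T\rfloor$ treated periods, treated mean $\lambda_A$, and untreated mean $\lambda_B$, and let the parameter interval not depend on $T$. For all sufficiently large $T$,*
$$
\big|\operatorname{plim}\hat\beta-\beta^0\big|\ge c/T^2 .
$$
*If the variance of $F_\lambda$ is proportional to $\lambda/g(\lambda)$, the left side is $O(T^{-2})$ in every such design. The exponent is therefore sharp.*

Together with the consistency of PPML, Propositions 3 and 4 give a complete classification under Assumption B. An estimator is consistent at every $T$ if and only if it is PPML, or it has a power weight and the outcomes satisfy the corresponding condition in Proposition 3.

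## 4 Conclusion

With pair fixed effects and few periods, moment assumptions have limited value. They do not make Gamma PML consistent. When pair effects are log-normal and dispersed, and dependence within pairs is otherwise unknown, they do not allow any other estimator to approach the precision that equal weighting of pairs promises. Recovering that precision requires another kind of information, such as identical error distributions, serial independence, or observable predictors of pair size.

Two questions remain open. We have not determined the exact minimax constant for $m\ge2$. We also do not know whether a non-power weight can be consistent at one particular small $T$ for a specially chosen family of distributions.

## Appendix

### A.1 Proof of Proposition 1

We drop the pair index and write $z=\xi\omega\in(0,\infty)^T$. Expectations and $L^2$ norms are taken under the benchmark.

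Let $f_\omega$ be the density of $\log\omega_t$, and put $S_t=-(\log f_\omega)'(\log\omega_t)$. Integration by parts gives $\mathbb ES_t=0$ and $\mathbb E[S_t\omega_t]=1$. Hence
$$
S_t=S^{(1)}_t+S^{(2)}_t,\qquad S^{(1)}_t=(\omega_t-1)/v,
$$
where $S^{(2)}_t$ is orthogonal to every affine function of the vector $\omega$. The two components have variances $1/v$ and $I-1/v$.

Let $\mathcal K$ be the linear space of bounded functions $k(\omega,\xi)$ such that $\mathbb E[k\,p(\omega)\mid\xi]=0$ for all polynomials $p$ of degree at most $m$. Let $\mathcal S$ be the closure of $\{\mathbb E[k\mid z]:k\in\mathcal K\}$ among square-integrable functions of $z$. Let $\Pi$ be the projection onto $\mathcal S^\perp$.

**Step 1: every $f\in\mathcal S^\perp$ is a polynomial of degree at most $m$.**

Bounded functions are dense in the orthogonal complement of these polynomials in $L^2(\omega)$. To see this, take a basis $p_l$ of the polynomials and bounded functions $k_l$ biorthogonal to it. Such functions exist because the basis is linearly independent on a compact cube. Truncate any element of the complement to obtain $k^M$, and subtract $\sum_l\mathbb E[k^Mp_l]k_l$. The result is bounded, lies in the complement, and converges to the original element.

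Choose a countable dense set of bounded functions $k_0(\omega)$ in the complement. For each bounded $a$, the product $a(\xi)k_0(\omega)$ belongs to $\mathcal K$. So for almost every $\xi$, the function $\omega\mapsto f(\xi\omega)$ is square integrable and orthogonal to every $k_0$. It therefore equals a polynomial of degree at most $m$ almost surely. Fix one such $\xi$. Since $\omega$ has a positive density, $f$ equals a polynomial Lebesgue-almost everywhere, and hence almost surely under the law of $z$.

**Step 2: the projected score is small.**

For $f\in\mathcal S^\perp$, write $f(\xi\omega)=\sum_{d=0}^m\xi^df_d(\omega)$, with $f_d$ homogeneous of degree $d$. For $b\in\mathbb R^T$ and $r=1,2$, we have $\mathbb E[f_d\,b'S^{(r)}]=0$ when $d<r$. When $r\le d\le m$, we have $\mathbb E\xi^d=\mathbb E[\xi^d\varphi_r(\xi)]$. Independence of $\xi$ and $\omega$ now gives
$$
\mathbb E[f\,b'S]=\mathbb E\Big[f\,\big\{\varphi_1(\xi)\,b'S^{(1)}+\varphi_2(\xi)\,b'S^{(2)}\big\}\Big].
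$$
The two terms in braces are orthogonal, and their sum has squared norm $|b|^2I_m$. Applying Cauchy–Schwarz and maximizing over unit vectors $f$ yields
$$
\big\|\Pi\,\mathbb E[b'S\mid z]\big\|\le|b|\sqrt{I_m}.
$$

Fix $\epsilon>0$. By the definition of $\mathcal S$, we can choose $k_t\in\mathcal K$ so that $\mathbb E[S_t+k_t\mid z]$ is within $\epsilon/\sqrt T$ of $\Pi\,\mathbb E[S_t\mid z]$. With $k=(k_1,\dots,k_T)'$, it follows that
$$
\big\|\mathbb E[b'(S+k)\mid z]\big\|\le|b|\big(\sqrt{I_m}+\epsilon\big)\qquad\text{for all }b. \tag{1}
$$

**Step 3: a hard submodel.**

For small $\vartheta\in\mathbb R^T$, draw $\xi\sim G$. Draw $\omega$ with density $1+\vartheta'k(\omega,\xi)$ relative to the benchmark, and let $Q_\vartheta$ be the law of $(\xi\omega_te^{\vartheta_t})_{t\le T}$. The conditional moments of $\omega$ up to order $m$ do not depend on $\vartheta$.

The law of $(\xi,\log\omega+\vartheta)$ is differentiable in quadratic mean at zero, with score $S+k$. This follows from the finiteness of $I$, the boundedness of $k$, and the continuity of translation in $L^2$. Differentiability in quadratic mean passes to any statistic, whose score is the conditional expectation of the original score (Bickel et al., 1993, Appendix A.5). Thus $Q_\vartheta$ has score $\mathbb E[S+k\mid z]$ at zero.

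Now set $\beta=\beta^0+\delta$, and subtract $\delta\alpha^x,\delta\gamma^x,\delta\eta^x$ from the corresponding effects. This multiplies $\mu_{ijt}$ by $e^{\delta\tilde x_{ijt}}$. Give $\omega_{ij}$ the relative density $1+\delta\tilde x_{ij}'k$. The flows of pair $ij$, divided by their benchmark $\mu_{ijt}$, then have law $Q_{\delta\tilde x_{ij}}$. For $\delta=a/\sqrt n$ with $a$ in a bounded set, these processes belong to $\mathcal P_N(m,c)$ once $c$ and $N$ are large enough.

The pairs are independent and the $\tilde x_{ij}$ are bounded, so this one-parameter experiment is locally asymptotically normal. Its information $I_*$ exists by Assumption A(i). By (1),
$$
I_*\le\sigma_x^2\big(\sqrt{I_m}+\epsilon\big)^2 .
$$
The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, for a bowl-shaped loss, the local minimax risk is at least the expected loss of a $\mathcal N(0,1/I_*)$ variable. Apply it to the truncated square, then let $M\to\infty$ and $\epsilon\to0$. ∎

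### A.2 Proof of Proposition 2

**Part (i).** The unit vectors $e_d=\xi^d/\|\xi^d\|$ have inner products $\tau^{(d-d')^2/2}$. Factor $\tau^{d^2/2}$ out of each row and column of their Gram matrix. A Vandermonde matrix remains, so any $l$ consecutive vectors have Gram determinant
$$
\mathcal D_l=\prod_{0\le d<d'<l}(1-\tau^{d'-d}).
$$
The squared distance from $e_0=1$ to the span of $e_1,\dots,e_m$ is therefore
$$
1-\rho_1=\mathcal D_{m+1}/\mathcal D_m=\prod_{k=1}^m(1-\tau^k).
$$
By Euler's pentagonal number theorem, the infinite product equals
$$
1-(\tau+\tau^2)+(\tau^5+\tau^7)-(\tau^{12}+\tau^{15})+\cdots\ \ge\ 1-\tau-\tau^2 .
$$
The finite product is larger, which gives $\rho_1\le\tau+\tau^2$. The spans are nested, so $\rho_2\le\rho_1$.

If $\tau\le1/9$, Gershgorin's theorem bounds the smallest eigenvalue of the Gram matrix of $e_2,\dots,e_m$ from below by $1-2\sum_{k\ge1}3^{-k^2}>0.3$. Hence
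$$
\rho_2\le\frac1{0.3}\sum_{d\ge2}\tau^{d^2}\le4\tau^4 .
$$

**Part (ii).** We use WZ's Proposition 3. It assumes independent pairs, a correct conditional mean, bounded regressors and time effects, bounded moments of order $8+\nu$, and a positive limit for the expected Hessian $W_N$. It concludes that PPML satisfies
$$
\sqrt n\Big(\hat\beta-\beta-\frac{W_N^{-1}(B_N+D_N)}{N-1}\Big)\ \to_d\ \mathcal N\big(0,W_N^{-1}\Omega_NW_N^{-1}\big).
$$
Here $\Omega_N$ is the average score variance, and $B_N,D_N$ are the exporter and importer bias terms. Dependence within pairs is unrestricted in that result. We may therefore regard $\xi_{ij}\omega_{ijt}/\mathbb E\xi$ as the error, and the assumptions hold along every sequence in $\mathcal P_N(m,c)$.

At the benchmark, normalize $\mu_{ijt}=1$. The score of a pair is $\xi_{ij}\tilde x_{ij}'\omega_{ij}$. Thus $W_N\to\sigma_x^2\,\mathbb E\xi$ and $\Omega_N\to v\sigma_x^2\,\mathbb E\xi^2$.

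The terms $B_N$ and $D_N$ are linear in the $\tilde x_{ij}$, with coefficients determined by the first two moments of the flows. These coefficients are the same for all pairs. Since $\sum_j\tilde x_{ij}=\sum_i\tilde x_{ij}=0$, both terms vanish.

Along any sequence in $\mathcal P_N(m,c)$, the first two moments of the flows differ from the benchmark by $o(1)$, uniformly over pairs. The four quantities therefore have the same limits. So $\sqrt n(\hat\beta-\beta)$ converges to a centered normal variable with variance
$$
\frac{v\,\mathbb E\xi^2}{\sigma_x^2(\mathbb E\xi)^2}=\frac v{\tau\sigma_x^2}.
$$
This is the local risk of PPML. Its ratio to the bound in Proposition 1 is $vI_m/\tau$, and part (i) gives the stated inequalities. ∎

### A.3 Consistency and the Profile Score

In a two-bloc design, consider the index that equals zero on $\mathcal T_0$ and $b_k$ on $\mathcal T_k$. Let $\bar\ell_1(b)$ be the expectation of $\ell(y,\pi)-\ell(y,0)$ at this index for a within-bloc pair. Define $\bar\ell_0(b)$ in the same way for a between-bloc pair.

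**Lemma 1.** *Suppose Assumption B holds.*

*(i) In a two-bloc design, $\hat\beta$ has a probability limit. If $\bar\ell_1$ has a stationary point in the interior of the parameter space, the limit is that point. Otherwise the limit is on the boundary.*

*(ii) The estimator is consistent at $T$ if and only if $\mathbb Eu=0$ at $\pi_t=\log\lambda_t$, for all $(\lambda_1,\dots,\lambda_T)\in(0,\infty)^T$.*

**Proof.** *Preliminary bounds.* Let $\pi$ have bounded coordinates, and let the pair's average flow $\bar y$ be positive. Since $0\le h\le1$, the ratios $g(\hat\lambda_t)/g(\hat\lambda_s)$ are bounded. The equation $\sum_tu_t=0$ therefore has a solution, and $\hat\lambda_t/\bar y$ is bounded above and away from zero. Put
$$
J_t=-\partial_z^2L(y_t,\pi_t+\hat a)=g(\hat\lambda_t)\big\{h(\hat\lambda_t)y_t+(1-h(\hat\lambda_t))\hat\lambda_t\big\}.
$$
This is positive whenever $y_t>0$, so the solution is unique and smooth in $\pi$. Using $w(\bar y)\le C(1+\bar y)$, we obtain
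$$
\sum_t(|u_t|+J_t)\le CT(1+\bar y),\qquad -\nabla^2\ell=\operatorname{diag}(J)-\frac{JJ'}{\sum_tJ_t}, \tag{2}
$$
where $C$ does not depend on $T$.

The expected objective is thus twice differentiable and concave, and it is unchanged by adding a constant to $\pi$. Fix $T$ and let the means lie in a compact set. By the Paley–Zygmund and Markov inequalities, all the $y_t$ lie in a fixed compact subset of $(0,\infty)$ with probability bounded away from zero. On bounded sets, the expected objective is therefore uniformly strongly concave in directions orthogonal to the constant vector.

*Uniform convergence.* By (2), each pair's objective is Lipschitz with constant $C(1+\bar y)$ for fixed $T$. The parameter space has $\epsilon$-nets in the maximum norm of logarithmic size $O(N)$, while there are $n$ independent pairs. Truncate $\bar y$ at a large constant, and apply Hoeffding's inequality and a union bound over the net. It follows that the average of $\ell(y,\pi)-\ell(y,0)$ over pairs converges to its expectation, uniformly in the parameters.

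*Part (i).* The expected objective is invariant to permuting countries within blocs, exchanging the blocs, and permuting periods within groups. By concavity, averaging $(\alpha,\gamma)$ over these operations cannot lower it. For each $\beta$, we may therefore maximize over time effects that depend only on the group of periods. The limiting objective is
$$
\tfrac12\bar\ell_1(\beta+\delta)+\tfrac12\bar\ell_0(\delta),
$$
where $\delta$ ranges over a compact convex set containing zero. It is strictly concave. So it has a unique maximizer $(\beta^\dagger,\delta^\dagger)$, and $\hat\beta\to_p\beta^\dagger$.

A between-bloc pair has exchangeable outcomes and scores that sum to zero. Hence $\bar\ell_0$ is maximized at zero. If $\bar\ell_1$ has an interior stationary point, that point together with $\delta=0$ maximizes both terms.

Conversely, suppose $\beta^\dagger$ is interior. Then $\nabla\bar\ell_1(\beta^\dagger+\delta^\dagger)=0$. Also $\delta^\dagger=0$, since otherwise $(\beta^\dagger+\epsilon\delta^\dagger,(1-\epsilon)\delta^\dagger)$ would give a higher value. So $\beta^\dagger$ is a stationary point of $\bar\ell_1$.

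*Part (ii).* For necessity, apply part (i) with each period forming its own group. The means of a within-bloc pair can then be any positive vector. For sufficiency, suppose the score is unbiased. Strong concavity implies that the expected average objective lies below its value at the truth by at least a positive multiple of
$$
n^{-1}\sum_{ijt}\{\tilde x_{ijt}'(\beta-\beta^0)\}^2 .
$$
Uniform convergence and regularity of the design give consistency. ∎

### A.4 Proof of Proposition 3

Put $U_t=\lambda_t^qy_t$, which has mean $w_t=\lambda_t^{1+q}$. Let $V=\sum_tU_t$ and $W=\sum_tw_t$. Define $\psi_t$ by
$$
\mathbb Ee^{-sU_t}=e^{-w_t\psi_t(s)}.
$$
Then $\psi_t'>0$ and $0\le\psi_t(s)\le s$.

The conditions in both parts say that $\psi$ does not depend on $\lambda$. For $q=-1$ this is immediate. For $q>-1$, $w$ takes every positive value, so a common $\psi$ defines a convolution semigroup and hence a Lévy process.

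At the true index,
$$
u_t=(V/W)^q(U_t-w_tV/W),
$$
with $u_t=0$ if $V=0$. The score is therefore unbiased exactly when $\mathbb E[V^qU_t]/w_t$ is the same for all $t$. These expectations are finite because $V^qU_t\le1+V$. Using $V^q=\Gamma(-q)^{-1}\int_0^\infty s^{-q-1}e^{-sV}ds$ and Tonelli's theorem,
$$
\frac{\mathbb E[V^qU_t]}{w_t}=\frac1{\Gamma(-q)}\int_0^\infty s^{-q-1}\psi_t'(s)\,e^{-\sum_rw_r\psi_r(s)}\,ds .
$$
By Lemma 1, a common $\psi$ implies consistency at every $T$.

Conversely, suppose the estimator is consistent at $T$. Take two means $\lambda_A,\lambda_B$ and put $\chi=\psi_B-\psi_A$. For every panel of length $T$ containing both means,
$$
\int_0^\infty s^{-q-1}\chi'(s)\,e^{-\sum_rw_r\psi_r(s)}\,ds=0, \tag{3}
$$
and the integral converges absolutely.

**A positivity argument.** Suppose (3) holds for two panels. One has $a$ copies of $\lambda_A$ and $b$ copies of $\lambda_B$, and the other has $a'$ and $b'$ copies. Suppose all four counts are positive, $b<b'$, and
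$$
aw_A+bw_B=a'w_A+b'w_B=:W .
$$
We claim that $\chi=0$. The argument resembles the one behind the two-sample statistic of Lehmann (1951). Define
$$
R(s)=s^{-q-1}e^{-W\psi_A(s)},\qquad \Phi(x)=\int_0^x\big(e^{-bw_Bt}-e^{-b'w_Bt}\big)\,dt .
$$
Since $q\ge-1$, we have $R>0$ and $R'<0$. Also $\Phi(x)>0$ for every $x\ne0$, and $\Phi(x)=O(x^2)$ near zero.

Subtracting the two versions of (3) gives $\int_0^\infty R\,(\Phi\circ\chi)'\,ds=0$. Integrate by parts on $[\epsilon,M]$. The boundary term at $M$ is nonnegative. The one at $\epsilon$ tends to zero because $\chi(\epsilon)=O(\epsilon)$. Hence
$$
\int_0^\infty(-R')\,\Phi(\chi)\,ds\le0,
$$
which forces $\chi=0$.

**Part (i).** Here $w_A=w_B=1$. Apply the claim with $(a,b)=(T-1,1)$ and $(a',b')=(T-2,2)$.

**Part (ii).** Send the mean of one additional period to zero in (3). Its $w$ tends to zero, and $e^{-ws}\le e^{-w\psi(s)}\le1$. By dominated convergence, (3) also holds for shorter panels, in particular for those of lengths three and four.

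If $w_B=2w_A$, the claim with $(a,b)=(3,1)$ and $(a',b')=(1,2)$ gives $\psi_B=\psi_A$. Thus $\psi$ is unchanged when $w$ is doubled or halved.

Now let $\lambda_A,\lambda_B$ be arbitrary and define
$$
\Theta(\zeta)=\int_0^\infty s^{-q-1}\chi'(s)\,e^{-w_B\psi_B(s)}e^{-\zeta\psi_A(s)}\,ds .
$$
This converges absolutely at $\zeta=w_A$, so it is analytic for $\operatorname{Re}\zeta>w_A$. Apply (3) to the four-period panels with weights $w_A,w_B,w_A,2^{-l}w_A$. They give $\Theta(2w_A+2^{-l}w_A)=0$ for every $l\ge1$. These zeros accumulate inside the half-plane, so $\Theta$ vanishes identically there. Since $\psi_A$ is strictly increasing, uniqueness of Laplace transforms gives $\chi'=0$. Finally, $\chi(0)=0$. ∎

### A.5 Proof of Proposition 4

We carry the large-$T$ bias expansion (as in Hahn and Newey, 2004) to second order. We then show that nonnegative outcomes cannot make both orders vanish.

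Put $\varpi=1/g$, so that $h=\lambda\varpi'/\varpi$. Let $\kappa_2,\kappa_3$ be the second and third cumulants of $F_\lambda$, and define
$$
j=\frac{\lambda^2\varpi''}{2\varpi},\qquad \phi=\frac{g\kappa_2}{\lambda},\qquad \varsigma=\frac{g^2\kappa_3}{\lambda}.
$$
The variable $g(\lambda)y$ has cumulants $w$, $\phi w$, and $\varsigma w$. It is nonnegative, so the product of its first and third moments is at least the square of its second moment. This reduces to
$$
\varsigma\ge\phi^2-\phi w . \tag{4}
$$

**Step 1: reduction to the expected score.**

A within-bloc pair has $k=\lfloor\theta T\rfloor$ periods with mean $\lambda_A$ and $T-k$ periods with mean $\lambda_B$. Let $J_A,J_B$ be the sums of $J_t$ over the two groups. By (2),
$$
-\bar\ell_1''=\mathbb E\frac{J_AJ_B}{J_A+J_B}\le CT
$$
on the parameter interval. With probability tending to one as $T\to\infty$, both group averages are close to their means. On that event $J_A$ and $J_B$ are at least a constant times $T$. So $-\bar\ell_1''$ is of exact order $T$.

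Define
$$
W_A=kw_A,\quad W_B=(T-k)w_B,\quad W=W_A+W_B,\quad \varepsilon=W_A^{-1}+W_B^{-1},
$$
and put $p=W_B/W$ and $\bar p=1-p$. Note that $\varepsilon p\bar p=1/W$. Let $Z=\varepsilon\sum_{t\in\mathcal T_1}u_t$, evaluated at the truth. Then $\bar\ell_1'(\beta^0)=\mathbb EZ/\varepsilon$, and $\varepsilon$ is of order $1/T$. By Lemma 1(i), whenever $\mathbb EZ\to0$, the inconsistency is of the same order as $|\mathbb EZ|$.

**Step 2: expansion of $Z$.**

Let $X=\bar y_A/\lambda_A-1$ and $Y=\bar y_B/\lambda_B-1$, where $\bar y_A,\bar y_B$ are the group averages. Put $r=e^{\hat a}-1$ and
$$
H_A(r)=\frac{\varpi(\lambda_A(1+r))}{\varpi(\lambda_A)}=1+h_Ar+j_Ar^2+\cdots,
$$
and define $H_B$ likewise. The definition of $Z$ and the first-order condition for $\hat a$ give
$$
X=r+pZH_A(r),\qquad Y=r-\bar pZH_B(r).
$$

For any quantity $f$, write $\Delta f=f_A-f_B$ and $\bar f=pf_A+\bar pf_B$. With $D=X-Y$ and $M=\bar pX+pY$, the two equations become
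$$
Z=D/\bar H(r),\qquad r+D\Lambda(r)=M,\qquad \Lambda:=p\bar p\,\Delta H/\bar H .
$$
Expand $1/\bar H=1+f_1r+f_2r^2+f_3r^3+\cdots$ and $\Lambda=\Lambda_1r+\Lambda_2r^2+\cdots$. The coefficients we need are
$$
f_1=-\bar h,\qquad f_2=\bar h^2-\bar j,\qquad \Lambda_1=p\bar p\,\Delta h,\qquad \Lambda_2=p\bar p(\Delta j-\bar h\Delta h).
$$
The root $r$ lies between $X$ and $Y$. For $(X,Y)$ in a fixed neighborhood of zero, the implicit function theorem therefore gives, uniformly in $p$,
$$
\begin{aligned}
Z={}&D+f_1DM+f_2DM^2-f_1\Lambda_1D^2M\\
&+f_3DM^3-(f_1\Lambda_2+2f_2\Lambda_1)D^2M^2+f_1\Lambda_1^2D^3M+O(|X|^5+|Y|^5).
\end{aligned}
$$

The tenth moments of $X$ and $Y$ are $O(T^{-5})$. So the remainder has expectation $O(T^{-5/2})$, and the complement of the neighborhood has probability $O(T^{-5})$. The polynomial terms have bounded second moments, and so does $Z$ by (2). By Cauchy–Schwarz, the complement also contributes $O(T^{-5/2})$.

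The variables $X$ and $Y$ are independent and centered. Their variances are $\phi_Ap\varepsilon$ and $\phi_B\bar p\varepsilon$. Their third cumulants are $\varsigma_Ap^2\varepsilon^2$ and $\varsigma_B\bar p^2\varepsilon^2$, and their fourth cumulants are $O(T^{-3})$. Thus $\mathbb E[DM]=\Delta\phi/W$, and
$$
\mathbb EZ=-\bar h\,\Delta\phi/W+O(T^{-2}). \tag{5}
$$
If $\phi_A=\phi_B=\phi$, then $D$ and $M$ are uncorrelated. Up to $O(T^{-3})$,
$$
\mathbb E[DM^2]=\frac{\Delta\varsigma}{W^2},\quad \mathbb E[D^2M]=\frac{\varepsilon\bar\varsigma}W,\quad \mathbb E[D^2M^2]=\frac{\varepsilon\phi^2}W,\quad \mathbb E[DM^3]=\mathbb E[D^3M]=0 .
$$
In that case,
$$
\mathbb EZ=P(p)/W^2+O(T^{-5/2}), \tag{6}
$$
where
$$
P(p)=(\bar h^2-\bar j)\Delta\varsigma+\bar h\,\bar\varsigma\,\Delta h+\phi^2\big(\bar h\Delta j+2\bar j\Delta h-3\bar h^2\Delta h\big).
$$
A correctly specified variance means that $\phi$ is constant, so (6) proves the $O(T^{-2})$ claim.

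**Step 3: the two orders cannot both vanish.**

Since $g$ is not a power, $h$ is not constant. If $\phi$ is not constant, choose $\lambda_A$ with $h_A>0$, and then $\lambda_B$ with $\phi_B\ne\phi_A$. By (5), the inconsistency is of order $1/T$.

Now suppose $\phi$ is constant. As $\theta$ ranges over $(0,1)$, so does the limit of $p$. By (6), it suffices to find two means for which the polynomial $P$ is not identically zero. Suppose there are none.

Take any two means with $\Delta h\ne0$. The coefficient of $p^2$ in $P$ is
$$
(\Delta h)^2(2\Delta\varsigma-3\phi^2\Delta h).
$$
It vanishes, so $\nu:=h-2\varsigma/(3\phi^2)$ has the same value at both means. Substituting $\varsigma=\frac32\phi^2(h-\nu)$ gives
$$
P/\phi^2=\tfrac12\bar j\,\Delta h+\bar h\big(\Delta j-\tfrac32\nu\Delta h\big).
$$
The coefficient of $p$ vanishes only if $\Delta j=\nu\Delta h$. Then $P/\phi^2=\frac12\Delta h\,(\bar j-\nu\bar h)$, so $j=\nu h$ at both means.

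Any two means with the same value of $h$ can each be compared with a third at which $h$ differs. Hence $\nu$ is constant and $j=\nu h$ on all of $(0,\infty)$. This says that $\lambda\varpi''=2\nu\varpi'$, so $\varpi'=C\lambda^{2\nu}$. We have $C>0$, because $h$ is nonnegative and not identically zero. Positivity of $\varpi$ near zero then requires $\nu>-1/2$. Therefore
$$
\varpi(\lambda)=C_0+C_1\lambda^{1+2\nu},\qquad C_1>0,
$$
and $C_0>0$ because $g$ is positive and not a power.

Let $\lambda\to0$. Then $h\to0$ and $w\to0$, so
$$
\varsigma\to-\tfrac32\nu\phi^2<\tfrac34\phi^2 .
$$
But (4) requires $\liminf\varsigma\ge\phi^2$, and $\phi>0$. This contradiction completes the proof. ∎
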